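\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{fact}{Fact}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofof}[1]{\par\smallskip\noindent{\bf Proof of #1}:}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Fair PCA for Many Groups:\\ One Extra Dimension Buys Fixed-Parameter Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

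\begin{document}
\maketitle

\begin{abstract}
We ask how many extra dimensions an efficient algorithm needs in order to match the best $d$-dimensional Fair PCA solution for $k$ populations. Samadi et al.\ used one extra dimension for two populations and $k-1$ in general, and later work lowered this to about $\sqrt{2k}$. We show that a single extra dimension is enough for every $k$ and $d$. Our algorithm is deterministic, incurs no approximation error, and takes time $2^{\poly(k)}L^{O(1)}$ on inputs of length $L$, where the exponent of $L$ is an absolute constant. We also show that this last dimension cannot be saved. Without it, the problem is W[1]-hard in $k$, even for $d=1$, and the Exponential Time Hypothesis rules out time $f(k)L^{o(k)}$.
\end{abstract}

\section{Introduction}

A low-dimensional summary of a data set about people can describe some of those people much better than others. \citet{samadi} observed this for principal component analysis (PCA) on face images and credit records, and proposed \emph{Fair PCA} as a remedy. Each population compares its average reconstruction error under a shared $d$-dimensional projection with the error under its own best projection. The shared projection is chosen to make the largest of these losses as small as possible.

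Their main theorem states that, for two populations, a polynomial-time algorithm can match the optimal $d$-dimensional value using $d+1$ dimensions. Sensitive attributes often take more than two values, however, and combining attributes creates still more groups. For $k$ groups their algorithm uses $k-1$ extra dimensions. \citet{multi} reduced the overhead to $\lfloor\sqrt{2k+1/4}-3/2\rfloor$, which exceeds one from $k=6$ on. They also solved the problem without any overhead in time $(kdn)^{O(k+d^2)}$ for $n$-dimensional data. In these results, either the number of extra dimensions or the exponent of the running time grows with the number of groups. We show that neither has to grow.

\paragraph{Summary of our results}
Let $L$ be the bit length of the input. For all $k$ and $d$, we compute an orthogonal projection of rank at most $d+1$ under which every group's loss is at most the optimal value for dimension $d$ (Theorem~\ref{thm:main}). The running time is $2^{\poly(k)}L^{O(1)}$. It is therefore bounded by one fixed polynomial for all $d$ and all $k\le(\log L)^{1/21}$.

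Two lower bounds show that the form of this guarantee is forced. With no extra dimension, time $f(k)L^{O(1)}$ is impossible unless FPT $=$ W[1] (Theorem~\ref{thm:hard}). With one extra dimension, the factor $2^{\poly(k)}$ cannot be replaced by a polynomial unless P $=$ NP (Remark~\ref{rem:np}). \citet{samadi} asked whether their additional dimensions are needed for efficient computation. If efficient means fixed-parameter tractable in the number of groups, exactly one of them is. Our polynomial in $k$ has high degree, so the contribution is theoretical.

\section{Related work}

The two papers closest to ours are those of \citet{samadi} and \citet{multi}. Both solve a semidefinite relaxation and pass to an extreme point. The second extends the rank bounds of \citet{barvinok} and \citet{pataki}, shows that the relaxation is exact for two groups, and proves NP-hardness when $k$ is part of the input. Its exact algorithm rests on \citet{gp}. \citet{lixie} recover the same rank bound in a more general framework, and \citet{shen} give a fast solver for two groups. We keep the relaxation, and we reuse the idea from \citet{samadi} of solving a linear program over its eigenvalues. Unlike the extreme point methods, we compare our output with the best true projection, and we tighten the relaxation whenever we cannot round it.

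\citet{song} minimize the largest reconstruction error of a group. They obtain a $(1+\epsilon)$-approximation in time exponential in $\poly(k,d,1/\epsilon)$, and a bicriteria approximation in polynomial time. Our running time is polynomial in $d$, and we give up nothing in the objective. A separate line of work, beginning with \citet{olfat}, uses the name fair PCA for projections that conceal group membership. We do not study that goal.

Several of our tools have precedents outside fairness. Disjunctions along eigenvectors of a relaxed solution are due to \citet{saxena}. \citet{bertsimas} branch on them for low-rank matrix completion and prove finite convergence. We need a search tree whose size is independent of both $n$ and $d$, and we bound its depth by an energy increment argument in the tradition of \citet{fk}; see \citet{bks} for a related way of driving a relaxation towards rank one. Combining a vector $u$ with a vector orthogonal to every $B_iu$ is a familiar step in convexity proofs for essential numerical ranges \citep{lipoon}. The extra direction is chosen by the sign argument of \citet{bang}.

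\section{Notation and vanilla PCA}

Group $i\in[k]:=\{1,\dots,k\}$ consists of the rows of a rational matrix $A_i\in\R^{m_i\times n}$, and $B_i=A_i^TA_i/m_i$. We write $\ip{M}{N}=\Tr(M^TN)$, and $\|M\|_F$ for the Frobenius norm. For symmetric $M$, the sum of the absolute values of the eigenvalues is $\|M\|_*$. A \emph{projection} is always an orthogonal projection matrix. The target dimension satisfies $1\le d<n$, and
\[
\cF=\{X\in\R^{n\times n}\text{ symmetric}:\ 0\preceq X\preceq I,\ \Tr X=d\}.
\]

Vanilla PCA on group $i$ maximizes $\ip{B_i}{P}$ over projections $P$ of rank $d$. By the first of the following standard facts, the maximum $\beta_i$ is the sum of the $d$ largest eigenvalues of $B_i$.

\begin{fact}[Ky Fan]\label{fact:fan}
For symmetric $C$, the minimum and the maximum of $\ip{C}{N}$ over projections $N$ of rank $q$ are the sums of the $q$ smallest and of the $q$ largest eigenvalues of $C$.
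\end{fact}

\begin{fact}\label{fact:norm}
If $\widehat X$ has minimum Frobenius norm in a closed convex set $K$, then every $Y\in K$ satisfies $\ip{\widehat X}{Y}\ge\|\widehat X\|_F^2$. Equivalently, $\|Y-\widehat X\|_F^2\le\|Y\|_F^2-\|\widehat X\|_F^2$.
\end{fact}

\begin{fact}\label{fact:lp}
If $q$ linear equations have a solution in a product of closed bounded intervals, then one can find in polynomial time such a solution with all but at most $q$ coordinates at endpoints of their intervals.
\end{fact}

\section{Fair PCA}\label{sec:fair}

\begin{definition}[Fair PCA, \citealp{samadi}]
The loss of group $i$ at a symmetric matrix $X$ is $\ell_i(X)=\beta_i-\ip{B_i}{X}$. The optimal value for dimension $d$ is
\[
\OPT=\min\Big\{\max_{i\in[k]}\ell_i(P):\ P\text{ is a projection of rank }d\Big\}.
\]
\end{definition}

For a projection $P$ of any rank, $m_i\ell_i(P)=\|A_i-A_iP\|_F^2-\|A_i-\widehat A_i\|_F^2$, where $\widehat A_i$ is the best rank-$d$ approximation of $A_i$. The original definition allows any rank-$d$ approximation of the data matrix. This gives the same optimum, because projecting the data orthogonally onto the row space of the approximation can only decrease the errors.

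We begin with two examples, both with $d=1$. Suppose first that each of three groups is a single unit vector in the plane, and that these vectors span lines at angles of $60^\circ$. Then $\OPT=3/4$, while $X=I/2\in\cF$ gives every group loss $1/2$. No projection of rank one behaves like this $X$. Now take $X=I/n$ with $n$ much larger than $k$. This matrix is even further from having rank one. Yet we will see that, whatever the groups are, its many small eigenvalues can be gathered into one eigenvalue close to $1$ without changing any loss. Small eigenvalues are thus helpful for rounding, and the next definition measures whether there are enough of them.

Fix a rational $\eta\in(0,1)$ and set
\[
\delta=\frac{1}{\lceil 8(k+2)/\eta\rceil},\qquad r=(k+1)\Big(1+\frac1\delta\Big).
\]
Let $X\in\cF$ have eigenvalues $x_1\ge\dots\ge x_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. The indices $j\le d$ form the \emph{head} and the others form the \emph{tail}. The \emph{deviation} of $j$ is $z_j=1-x_j$ in the head and $z_j=x_j$ in the tail. An index is \emph{large} if $z_j>\delta$, and \emph{small} otherwise. Let $h^+,h^-,t^+,t^-$ be the total deviations of the large head, small head, large tail and small tail indices. Since $\Tr X=d$, we have $h^++h^-=t^++t^-$.

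\begin{definition}
The \emph{excess} and the \emph{imbalance} of $X\in\cF$ are
\[
\ex(X)=\sum_{j>d}x_j,\qquad \Delta(X)=h^+-t^-=t^+-h^-.
\]
We call $X$ \emph{stuck} if $\Delta(X)>\eta/2$ and $X$ has at most $r$ large indices. We write $X'\equiv X$ if $X'\in\cF$ and $\ip{B_i}{X'}=\ip{B_i}{X}$ for all $i$.
\end{definition}

The excess is zero exactly for projections of rank $d$. The next theorem shows that stuck matrices are the only obstacle to making it small. In this section the $B_i$ may be arbitrary symmetric matrices, and algorithms are described in exact arithmetic. Finite precision is handled in Lemma~\ref{lem:bits}.

\begin{theorem}\label{thm:round}
If $X\in\cF$ is not stuck, one can find in polynomial time $X'\equiv X$ with $\ex(X')\le\eta$.
\end{theorem}

The proof is built from three lemmas, which are proved in Appendix~\ref{app:proofs}. The first is a local move that no group can detect.

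\begin{lemma}\label{lem:move}
Let $u$ be a unit eigenvector of $X\in\cF$ with eigenvalue $x$. Let $W\perp u$ be a subspace of dimension greater than $k$ inside an eigenspace of $X$ with eigenvalue $y$. In each case below one can find a unit vector $v\in W$ and $X'\equiv X$ that agrees with $X$ on $\{u,v\}^\perp$ and has the stated eigenvalues on $\mathrm{span}(u,v)$.
\begin{itemize}
\item[(a)] If $y=\delta$ and $x\le1-\delta$, the eigenvalues are $x+\delta$ and $0$.
\item[(b)] If $y=1-\delta$ and $x\ge\delta$, the eigenvalues are $x-\delta$ and $1$.
\end{itemize}
\end{lemma}

Repeating the move cancels large deviations on one side against small deviations on the other.

\begin{lemma}\label{lem:drain}
For every $X\in\cF$, one can find in polynomial time $X'\equiv X$ with
$\ex(X')\le\max\{\Delta(X),0\}+4(k+2)\delta$.
\end{lemma}

When there are many large deviations, they can be used to produce small ones.

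\begin{lemma}\label{lem:spread}
If $\Delta(X)>0$ and $X$ has more than $r$ large indices, one can find in polynomial time $X'\equiv X$ with $\Delta(X')\le0$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:round}}
If $\Delta(X)>\eta/2$, then $X$ has more than $r$ large indices, and we replace it by the matrix from Lemma~\ref{lem:spread}. So we may assume $\Delta(X)\le\eta/2$. Lemma~\ref{lem:drain} now gives excess at most $\eta/2+4(k+2)\delta\le\eta$.
\end{proofof}

A stuck matrix is useful in a different way: a short list of linear measurements distinguishes it from every projection of rank $d$. This lemma is also proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:stuck}
Let $X$ be stuck. Let $E$ be the projection onto the span of the $u_j$ with $j$ a small head index, and $V$ the projection onto the span of the $u_j$ with $j$ large.
\begin{itemize}
\item[(a)] $\|X\|_F^2\ge d-2r$. For every projection $N\preceq V$, including $N=0$, we have
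$\|X-E-N\|_F^2\le\|X-E-N\|_*\le2r$.
\item[(b)] For every projection $P$ of rank $d$, there is a projection $N\preceq V$ with $\ip{E+N}{X-P}>\eta/2$.
\end{itemize}
\end{lemma}

\section{Algorithm and analysis}

We now state the main result. It holds in the Turing model, and the inequality in it is exact.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $k$ groups of rational data of total bit length $L$ and a dimension $d$, outputs a rational projection $P$ of rank at most $d+1$ such that
\[
\ell_i(P)\le\OPT\qquad\text{for all }i\in[k].
\]
It runs in time $2^{\poly(k)}L^{O(1)}$, where the exponent of $L$ depends on neither $k$ nor $d$.
\end{theorem}

The algorithm has two stages. The first finds a matrix in $\cF$ of very small excess that is essentially as good as the optimal projection. The second spends the extra dimension on that excess. The first stage applies to arbitrary linear constraints, so we state it separately. Its cost is exponential in $\poly(k/\eta)$, but only polylogarithmic in the accuracy with which the constraints are met.

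\begin{theorem}\label{thm:search}
Let $B_1,\dots,B_k$ be rational symmetric matrices with $\|B_i\|_F\le1$. Let $c_1,\dots,c_k$ and $\eta,\tau\in(0,1)$ be rational, and let $L$ be the bit length of all these data. In time $2^{\poly(k/\eta)}L^{O(1)}$, Algorithm~\ref{alg:search} either fails or returns $X\in\cF$ with
\[
\ex(X)\le\eta\qquad\text{and}\qquad\ip{B_i}{X}\ge c_i-\tau\quad\text{for all }i.
\]
It does not fail if some projection $P^*$ of rank $d$ has $\ip{B_i}{P^*}\ge c_i$ for all $i$.
\end{theorem}

The algorithm uses the parameters
\[
\gamma=\frac{\eta}{20},\qquad D=\Big\lceil\frac{9r^2}{\gamma^2}\Big\rceil,\qquad
\xi=\min\Big\{\frac\tau3,\frac{\gamma}{2n}\Big\},\qquad
\sigma=\min\Big\{\frac\tau3,\frac{\gamma}{2r^2}\Big\}.
\]
It starts at depth $0$ with the set $K_0=\{Y\in\cF:\ip{B_i}{Y}\ge c_i-\tau/3\text{ for all }i\}$.

\begin{algorithm}[ht]
\caption{$\textsc{Search}(K,s)$}\label{alg:search}
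\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{a set $K\subseteq\cF$ given by linear inequalities, and a depth $s$}
\Output{a matrix in $\cF$ of excess at most $\eta$, or failure}
Compute $X\in\cF$ within distance $\xi$ of the minimum norm point of $K$, using Lemma~\ref{lem:bits}(a). If that routine fails, fail\;
If $X$ is not stuck, round it by Theorem~\ref{thm:round} and return the result\;
If $s=D$, fail. Otherwise let $E$ be as in Lemma~\ref{lem:stuck}\;
\ForEach{choice of $\alpha\in\gamma\Z\cap[d-7r,d+1]$ and of $\alpha_{ab}\in\frac{\gamma}{r^2}\Z\cap[-2,2]$ for all large indices $a,b$}{
$K'\leftarrow\{Y\in K:\ |\ip{E}{Y}-\alpha|\le\gamma,\ \ |u_a^TYu_b-\alpha_{ab}|\le\gamma/r^2\text{ for all large }a,b\}$\;
If $\textsc{Search}(K',s+1)$ succeeds, return its output\;
}
Fail\;
\end{algorithm}

We need two further lemmas. The first is the second stage of the algorithm, and is proved in Appendix~\ref{app:proofs}.

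\begin{lemma}\label{lem:extra}
Suppose that all $B_i\succeq0$, and that $X\in\cF$ has $\ex(X)\le1/(2k^2)$. Let $\Pi=\sum_{j\le d}u_ju_j^T$, and let $\mu_i$ be the largest eigenvalue of $(I-\Pi)B_i(I-\Pi)$. In time $2^k$ times a polynomial, one can find a projection $P\succeq\Pi$ of rank $d+1$ with
\[
\ip{B_i}{P}\ge\ip{B_i}{X}+\frac{\mu_i}{2k^2}\qquad\text{for all }i.
\]
\end{lemma}

The second lemma, proved in Appendix~\ref{app:bits}, deals with precision. A matrix is in \emph{rational form} if it is given by rational eigenvalues and a rational orthonormal eigenbasis.

\begin{lemma}\label{lem:bits}
Assume $\|B_i\|_F\le1$. The following tasks take time polynomial in the length of their input and in $\log(1/(\xi\sigma))$, with an additional factor $2^k$ in (c).
\begin{itemize}
\item[(a)] Let $K$ be cut out of $\cF$ by rational inequalities $\ip{C}{Y}\ge c$ with $\|C\|_F\le\sqrt n$. There is a routine that either fails or returns $X\in\cF$ within Frobenius distance $\xi$ of $K$, in rational form with $\poly(n,\log(1/\xi))$ bits. If some point of $\cF$ satisfies all the inequalities with slack at least $\sigma$, the routine succeeds and $X$ is within $\xi$ of the minimum norm point of $K$.
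\item[(b)] Theorem~\ref{thm:round} can be carried out in rational form, if each $\ip{B_i}{X}$ is allowed to change by $\xi$.
\item[(c)] For $X$ in rational form, Lemma~\ref{lem:extra} can be carried out with $P$ rational, at an additive cost of $\xi$ in its inequality.
\end{itemize}
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:search}}
Any output is obtained by rounding a matrix within distance $\xi$ of $K_0$. So it has excess at most $\eta$, and it violates each constraint by at most $\tau/3+2\xi\le\tau$. The running time is counted at the end of this section. It remains to show that the search succeeds when $P^*$ exists.

Follow the branch $K_0\supseteq K_1\supseteq\cdots$ on which $\alpha$ and $\alpha_{ab}$ are always the multiples of $\gamma$ and $\gamma/r^2$ nearest to $\ip{E}{P^*}$ and $u_a^TP^*u_b$. On this branch $P^*$ satisfies every linear inequality with slack at least $\sigma$. Hence line 1 returns a matrix $X_s$ within $\xi$ of the minimum norm point $\widehat X_s$ of $K_s$. A matrix of operator norm at most $1$ has Frobenius norm at most $\sqrt n$. Replacing $X_s$ by $\widehat X_s$ therefore changes its inner product with such a matrix by at most $\gamma$, and changes its squared norm by at most $\gamma$.

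Suppose that $X_s$ is stuck, and let $E_s$ be its projection $E$. By Lemma~\ref{lem:stuck}(a),
\begin{equation}\label{eq:range}
\|\widehat X_s\|_F^2\ge d-3r,\qquad\text{whereas }\|Y\|_F^2\le d\text{ for all }Y\in\cF.
\end{equation}
By the same lemma and Fact~\ref{fact:norm},
\[
d\ge\ip{E_s}{P^*}\ge\ip{X_s}{P^*}-2r\ge\|\widehat X_s\|_F^2-3r\ge d-6r.
\]
Also $|u_a^TP^*u_b|\le1$. So the choices that define our branch are among those the algorithm tries.

Assume for contradiction that $X_0,\dots,X_D$ are all stuck, and define $K_{D+1}$ by the same rule. We show that the minimum norm rises at every step after the first. Fix $1\le s\le D$. Lemma~\ref{lem:stuck}(b) gives a projection $G=E_s+N$ with $\ip{G}{X_s-P^*}>10\gamma$. In the eigenbasis of $X_s$, the matrix $N$ is supported on the at most $r^2$ entries with two large indices, and these entries lie in $[-1,1]$. Both $P^*$ and $\widehat X_{s+1}$ lie in $K_{s+1}$, so
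\[
|\ip{G}{P^*-\widehat X_{s+1}}|\le2\gamma+r^2\cdot\frac{2\gamma}{r^2}=4\gamma.
\]
It follows that $\ip{G}{\widehat X_s-\widehat X_{s+1}}\ge5\gamma$.

The norm of $G$ can be of order $\sqrt d$, so this inequality alone would give a depth that grows with $d$. The guess made at the root removes that dependence. Both $\widehat X_s$ and $\widehat X_{s+1}$ lie in $K_1$, so their inner products with $E_0$ differ by at most $2\gamma$. Therefore
\begin{equation}\label{eq:gap}
\ip{G-E_0}{\widehat X_s-\widehat X_{s+1}}\ge3\gamma.
\end{equation}
Fact~\ref{fact:norm} and \eqref{eq:range} give $\|\widehat X_s-\widehat X_0\|_F^2\le3r$. With Lemma~\ref{lem:stuck}(a), we obtain
\begin{align*}
\|G-E_0\|_F&\le\|G-X_s\|_F+\|X_s-X_0\|_F+\|X_0-E_0\|_F\\
&\le\sqrt{2r}+(\sqrt{3r}+2\xi)+\sqrt{2r}\le5\sqrt r.
\end{align*}
Now apply Fact~\ref{fact:norm} in $K_s$, and the Cauchy--Schwarz inequality to \eqref{eq:gap}:
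\[
\|\widehat X_{s+1}\|_F^2-\|\widehat X_s\|_F^2\ge\|\widehat X_{s+1}-\widehat X_s\|_F^2\ge\frac{9\gamma^2}{25r}>\frac{\gamma^2}{3r}.
\]
Over $s=1,\dots,D$, the total increase exceeds $D\gamma^2/(3r)\ge3r$, which contradicts \eqref{eq:range}. So some $X_s$ with $s\le D$ is not stuck, and the search succeeds.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Scale all $B_i$ by a common rational factor so that $\Tr B_i\le1$. Then $\|B_i\|_F\le1$ and $0\le\OPT\le1$. Call group $i$ \emph{thin} if $\rank(B_i)\le d$. A thin group has $\beta_i=\Tr B_i$, and so $\ell_i(P)=\ip{B_i}{I-P}$. Let $S$ be the sum of the $B_i$ over thin groups, and let $R$ be the projection onto the range of $S$. Both are rational.

Let $q$ be a common denominator of the entries of all $B_i$, and let $\rho=(qk)^{-n}$. The product of the nonzero eigenvalues of an integer positive semidefinite matrix is a positive integer, and all eigenvalues of $qB_i$ and $qS$ are at most $qk$. Hence every nonzero eigenvalue of $B_i$ or $S$ is at least $\rho$. Set
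\[
\eta=\frac1{2k^2},\qquad\tau=\frac{\rho^3}{400nk^7},
\]
so that $\tau$ has $L^{O(1)}$ bits.

Compute rationals $\tilde\beta_i\in[\beta_i-\tau,\beta_i]$. For $\theta\in[0,1]$, consider Algorithm~\ref{alg:search} with $c_i=\tilde\beta_i-\theta$. It succeeds whenever $\theta\ge\OPT$, and any output has all losses at most $\theta+2\tau$. We bisect $[0,1]$, moving the right endpoint on success and the left endpoint on failure. The left endpoint never exceeds $\OPT$. So after $O(\log(1/\tau))$ calls we have $X\in\cF$ with $\ex(X)\le\eta$ and $\ell_i(X)\le\OPT+3\tau$ for all $i$. Lemmas~\ref{lem:extra} and \ref{lem:bits}(c) give a rational projection $P\succeq\Pi$ of rank $d+1$ with
\begin{equation}\label{eq:almost}
\ell_i(P)\le\OPT+4\tau-\frac{\mu_i}{2k^2}\qquad\text{for all }i.
\end{equation}

It remains to remove the term $4\tau$. By the Courant--Fischer theorem, $\mu_i$ is at least the $(d+1)$st largest eigenvalue of $B_i$. If group $i$ is not thin, then $\mu_i\ge\rho$, and
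\begin{equation}\label{eq:slack}
\ell_i(P)\le\OPT-\frac{\rho}{4k^2}.
\end{equation}
For the thin groups we distinguish two cases.

\paragraph{Case 1.} Suppose $\ip{R}{I-P}>\rho^2/(32k^4)$. We output $P$. Since $S\succeq\rho R$, some thin group has loss at least $\rho^3/(32k^5)$. By \eqref{eq:almost},
\[
\OPT\ge\frac{\rho^3}{32k^5}-4\tau\ge8nk^2\tau.
\]
Let $i$ be any thin group. If $\mu_i\ge8k^2\tau$, then \eqref{eq:almost} gives $\ell_i(P)\le\OPT$. Otherwise $\ell_i(P)\le\ip{B_i}{I-\Pi}\le n\mu_i<8nk^2\tau\le\OPT$.

\paragraph{Case 2.} Suppose $\ip{R}{I-P}\le\rho^2/(32k^4)$. We tilt $P$ so that it reconstructs the thin groups perfectly. As $\|(I-P)R\|_F^2=\ip{R}{I-P}<1$, the map $P$ is injective on the range of $R$. Let $R'\preceq P$ be the projection onto the range of $PR$. Then $\rank(R')=\rank(R)$ and $R'R=R'PR=PR$. Thus $(P-R')R=0$, and $P'=P-R'+R$ is a rational projection of rank $d+1$. We output $P'$. Thin groups have loss $0\le\OPT$ because $P'\succeq R$. Moreover,
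\[
\|P'-P\|_F^2=2\Tr R-2\ip{R}{R'}=2\ip{R}{I-P}\le\Big(\frac{\rho}{4k^2}\Big)^2.
\]
By \eqref{eq:slack}, all other groups also have loss at most $\OPT$.
\end{proofof}

\paragraph{Runtime}
Each call of Algorithm~\ref{alg:search} has $2^{O(r^2\log(r/\gamma))}$ children, and the depth is $D=O(r^2/\gamma^2)$. Since $r=O(k^2/\eta)$, there are $2^{O(k^8\eta^{-6}\log(2k/\eta))}$ calls in total. Each call involves $k+O(Dr^2)$ linear inequalities. By Lemma~\ref{lem:bits}(a), the bit length of a new inequality does not grow with the depth, so a call takes time $\poly(L,k/\eta)$ apart from its recursive calls. This gives the bound in Theorem~\ref{thm:search}. Taking $\eta=1/(2k^2)$ gives time $2^{O(k^{20}\log(2k))}L^{O(1)}$ in Theorem~\ref{thm:main}.

\section{The extra dimension is necessary}

We now show that Theorem~\ref{thm:main} has no analogue at rank $d$, even if an additive error $\epsilon$ is allowed at a cost polynomial in $\log(1/\epsilon)$.

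\begin{theorem}\label{thm:hard}
Given a Fair PCA instance with $d=1$ and a rational $\epsilon>0$, of total bit length $L$, it is W[1]-hard with parameter $k$ to distinguish $\OPT\le1$ from $\OPT>1+\epsilon$. Under the Exponential Time Hypothesis, this cannot be done in time $f(k)L^{o(k)}$ for any computable $f$.
\end{theorem}

We reduce from $p$-SUM: given $p$ lists of integers, decide whether one can pick a number from each list so that the sum is zero. This problem is W[1]-hard in $p$ \citep{df,alw}. Under the Exponential Time Hypothesis it has no $f(p)L^{o(p)}$ algorithm \citep{pw}. The reduction uses three quadratic equations per list to say that a distribution on the list has variance zero.

\begin{proofof}{Theorem~\ref{thm:hard}}
Let $a_{jl}$ be the $l$th entry of list $j$. Let $M$ be the maximum of $1$ and all $|a_{jl}|$, and set $b_{jl}=a_{jl}/M$ and $\epsilon=1/(1000p^3M^2)$. For a vector $y$ with coordinates $y_0$, $y_{jl}$ and $s_j$, consider the $3p+1$ quadratic forms
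\begin{align*}
q_{j,0}&=\sum_ly_{jl}^2-y_0^2,& q_{j,1}&=\sum_lb_{jl}y_{jl}^2-y_0s_j,\\
q_{j,2}&=\sum_lb_{jl}^2y_{jl}^2-s_j^2,& q_*&=\frac{y_0}{p}\sum_js_j.
\end{align*}
The matrix $Q$ of each form $q$ has operator norm at most $1$. Add two coordinates $e_1,e_2$, and for each form create two groups with the positive semidefinite matrices
\[
(2I-Q)\oplus\mathrm{diag}(3,0)\qquad\text{and}\qquad(2I+Q)\oplus\mathrm{diag}(0,3).
\]
Thus $k=6p+2$ and every $\beta_i$ equals $3$.

These matrices come from rational data of polynomial size. Gaussian elimination writes each of them as a sum of terms $\lambda vv^T$ with $v$ rational and $\lambda=a/b$ for positive integers $a,b$. We have $\lambda=ab/b^2$, and the binary expansion of $ab$ writes it as a sum of $O(\log(2ab))$ squares. This yields a rational $A$ with the required $A^TA$. Append zero rows until the number $m$ of rows is a square, and multiply by $\sqrt m$.

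For the projection onto a unit vector $(y,e_1,e_2)$, the two groups of the form $q$ have losses
\begin{equation}\label{eq:pair}
\|y\|^2+q(y)+3e_2^2\qquad\text{and}\qquad\|y\|^2-q(y)+3e_1^2.
\end{equation}
If $\sum_ja_{jl_j}=0$, set $y_0=y_{jl_j}=1$ and $s_j=b_{jl_j}$, set all other coordinates to zero, and normalize. Every form vanishes, so $\OPT\le1$.

Conversely, suppose that a unit vector has all losses at most $1+\epsilon$. The average of the two losses in \eqref{eq:pair} is $1+(e_1^2+e_2^2)/2$. So $\|y\|^2\ge1-2\epsilon$, and then $|q(y)|\le3\epsilon$ for every form. This gives $\sum_ly_{jl}^2\le y_0^2+3\epsilon$ and $s_j^2\le y_0^2+6\epsilon$. Summing over all coordinates, $1-2\epsilon\le(2p+1)y_0^2+9p\epsilon$, whence $y_0^2\ge1/(4p)$. It follows that $\sum_ly_{jl}^2\ge1/(8p)$, and that $\nu_j=s_j/y_0$ satisfies $|\nu_j|\le2$. Now
\[
\sum_ly_{jl}^2(b_{jl}-\nu_j)^2=q_{j,2}-2\nu_jq_{j,1}+\nu_j^2q_{j,0}\le27\epsilon,
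\]
so each list has an entry with $|b_{jl_j}-\nu_j|\le\sqrt{216p\epsilon}$. Also $|\sum_j\nu_j|=p|q_*|/y_0^2\le12p^2\epsilon$. Therefore
\[
\Big|\sum_ja_{jl_j}\Big|\le M\big(p\sqrt{216p\epsilon}+12p^2\epsilon\big)<1,
\]
and this integer is zero. The reduction takes polynomial time and $k$ is linear in $p$, which proves both claims.
\end{proofof}

\begin{remark}\label{rem:np}
\normalfont
Some superpolynomial dependence on $k$ is needed in Theorem~\ref{thm:main} unless P $=$ NP. For rational points $a_i\in\R^n$, it is NP-hard to approximate $\omega=\min_{\|x\|=1}\max_i(a_i^Tx)^2$ within any constant factor (\citealp{brieden}; see also \citealp[Section~2.1]{song}). Make each of the points $(a_i,0)$ and $(0,a_i)$ in $\R^{2n}$ a group, and let $d=2n-2$. Discarding the optimal direction in each copy of $\R^n$ shows that $\OPT\le\omega$. Suppose a projection of rank at most $d+1$ has all losses at most $\OPT$. Its kernel contains a unit vector $(y_1,y_2)$, and $(a_i^Ty_b)^2\le\omega$ for all $i$ and $b$. One of the two halves has squared norm at least $1/2$. Normalizing that half approximates $\omega$ within a factor of $2$.
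\end{remark}

\section{Future work}

We have not tried to optimize the polynomial in $k$, and its degree is too large for the algorithm to be used as it stands. Is time $2^{O(k\log k)}L^{O(1)}$ possible with one extra dimension? How quickly does the dependence on $k$ fall as further dimensions are allowed? The rounding in Theorem~\ref{thm:round} involves no branching, so it would also be useful to learn how often relaxed solutions on real data are stuck.

\appendix

\section{Implementation with rational numbers}\label{app:bits}

We use two standard tools. First, every orthogonal matrix is a product of at most $n$ reflections $I-2ww^T/(w^Tw)$. Rounding the vectors $w$ approximates it within $\epsilon$ by a rational, exactly orthogonal matrix with $\poly(n,\log(1/\epsilon))$ bits. Second, for a rational symmetric $C$ of operator norm at most $1$, one can find such a matrix $O$ for which the off-diagonal part of $O^TCO$ has Frobenius norm at most $\epsilon$. This takes time polynomial in the input length and $\log(1/\epsilon)$, for example by Jacobi's method, and needs no gap between eigenvalues.

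\begin{proofof}{Lemma~\ref{lem:bits}}
(a) Suppose $Y\in\cF$ has slack $\sigma$, and put $\theta=\sigma/(4n)$. The matrix $(1-\theta)Y+\theta(d/n)I$ has slack at least $3\sigma/4$, and its eigenvalues lie in $[\theta/n,1-\theta/n]$. So $K$ contains a ball of radius $\theta/n$ in the space of symmetric matrices of trace $d$. Gaussian elimination gives an exact separation oracle for $K$. The ellipsoid method \citep{gls} therefore finds, in polynomial time, a rational $C\in K$ whose squared norm is within $\xi^2/4$ of the minimum. By Fact~\ref{fact:norm}, $C$ is within $\xi/2$ of the minimum norm point. On an arbitrary input we run the method for the same amount of time, and fail unless it produces a point $C\in K$.

Next, find $O$ as above with $\epsilon=\xi/4$. The diagonal of $O^TCO$ lies in $[0,1]^n$ and sums to $d$. Round each diagonal entry up or down to a dyadic grid of mesh between $\xi/(8n)$ and $\xi/(4n)$, keeping the sum, and call the resulting vector $x$. Return $X=O\,\mathrm{diag}(x)\,O^T$, which is within $\xi/2$ of $C$.

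(b) The rounding in Appendix~\ref{app:proofs} consists of at most two applications of Fact~\ref{fact:lp}, followed by at most $n$ moves from Lemma~\ref{lem:move}. The linear programs have rational data and are solved exactly. A move applies a reflection to the basis of $W$, so that one basis vector becomes $v$. It then rotates the pair $u,v$ and updates two eigenvalues. We update the eigenvalues exactly, and replace the reflection and the rotation by rational orthogonal approximations. These are chosen so that the result is within $\xi/n$ of the exact move applied to the current matrix. Each $\ip{B_i}{X}$ then changes by at most $\xi$ in total. Membership in $\cF$ and the bound on the excess depend only on the eigenvalues, so they hold exactly. The final basis is the initial one multiplied by at most $2n$ matrices of polynomial bit length.

(c) Let $C_i$ be the matrix of $(I-\Pi)B_i(I-\Pi)$ in the rational basis $u_{d+1},\dots,u_n$. Diagonalize it approximately and discard the off-diagonal part. This gives $\widetilde C_i\succeq0$ in rational form, within $\xi/2$ of $C_i$. In the proof of Lemma~\ref{lem:extra}, take $w_i$ to be a top eigenvector of $\widetilde C_i$. The resulting unit vector $v=y/\|y\|$ has
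\[
v^TB_iv\ge\frac{\mu_i-\xi/2}{k^2}-\frac\xi2\ge\frac{\mu_i}{k^2}-\xi,
\]
and $P=\Pi+yy^T/\|y\|^2$ is rational.
\end{proofof}

\section{Proofs}\label{app:proofs}

\begin{proofof}{Lemma~\ref{lem:move}}
Since $\dim W>k$, there is a unit vector $v\in W$ with $v^TB_iu=0$ for all $i$. In case (a), let
\[
X'=X+\sqrt{x\delta}\,(uv^T+vu^T).
\]
The added term has trace zero and is orthogonal to every $B_i$. On $\mathrm{span}(u,v)$, the matrix $X'$ equals $(\sqrt x\,u+\sqrt\delta\,v)(\sqrt x\,u+\sqrt\delta\,v)^T$. Its eigenvalues there are $x+\delta\le1$ and $0$, so $X'\in\cF$. For case (b), make the same modification to $I-X$, which has eigenvalue $1-x$ at $u$ and $\delta$ on $W$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:drain}}
Write $\Delta=\Delta(X)$. Throughout the proof every index keeps its original class (large or small, head or tail), even if the eigenvalues change order. The symbols $z_j,h^\pm,t^\pm$ refer to the current eigenvalues and these fixed classes.

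First keep the eigenvectors fixed, and let each $z_j$ vary in the interval $[\delta\lfloor z_j/\delta\rfloor,\delta\lceil z_j/\delta\rceil]$. This interval lies in $[0,1]$ because $1/\delta$ is an integer. Require the $k$ numbers $\ip{B_i}{X}$ and the four totals $h^\pm,t^\pm$ to stay the same, which also preserves the trace. By Fact~\ref{fact:lp}, we can make all deviations multiples of $\delta$, with at most $k+4$ exceptions. Small indices still have deviation at most $\delta$.

The \emph{tail pool} is the set of small tail indices whose deviation is exactly $\delta$, and the \emph{head pool} is defined likewise. Their eigenvalues are $\delta$ and $1-\delta$, respectively. Suppose that $z_j\ge\delta$ and that the pool on the side opposite to $j$ has more than $k$ members. Apply Lemma~\ref{lem:move} with $u=u_j$ and $W$ the span of that pool's eigenvectors, changing the basis of $W$ so that $v$ is a basis vector. This lowers $z_j$ by $\delta$ and lowers the deviation of one pool member from $\delta$ to $0$. No other deviation changes, and no exception is created. We call this operation \emph{reducing $j$}, and run three phases.
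\begin{enumerate}
\item Reduce large head indices for as long as possible.
\item Reduce large tail indices for as long as possible.
\item While both pools have more than $k$ members, reduce a member of the head pool.
\end{enumerate}
Every move shrinks a pool, so there are at most $n$ moves.

Let $w=(2k+4)\delta$. If a pool has at most $k$ members, then the small indices on its side have total deviation at most $k\delta+(k+4)\delta=w$. Phase 1 preserves the equation $h^+-t^-=\Delta$. When it ends, there are two possibilities. Either all large head deviations are below $\delta$, so that only exceptions contribute and $h^+\le w$. Or the tail pool has at most $k$ members, so that $h^+\le\Delta+w$. In both cases $h^+\le\max\{\Delta,0\}+w$. Phase 1 does not affect $t^+$ or $h^-$, and the same argument gives $t^+\le\max\{\Delta,0\}+w$ after Phase 2. After Phase 3, $\min\{h^-,t^-\}\le w$. By Fact~\ref{fact:fan}, the final matrix $X'$ satisfies
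\[
\ex(X')\le h^++h^-=t^++t^-\le\max\{\Delta,0\}+2w,
\]
as claimed.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:spread}}
We first make an observation about any matrix in $\cF$ with positive imbalance. It has both a large head index and a large tail index, so $\delta<x_{d+1}\le x_d<1-\delta$. Consequently its large indices are exactly those with eigenvalue in $(\delta,1-\delta)$. Moreover, every eigenvalue equal to $\delta$ or $1-\delta$ belongs to a small index with deviation $\delta$.

Thus $X$ has more than $r$ eigenvalues in $(\delta,1-\delta)$. Let these vary in $[\delta,1-\delta]$, keeping the eigenvectors, the trace and all $\ip{B_i}{X}$ fixed. Fact~\ref{fact:lp} gives $X'\equiv X$ with at most $k+1$ eigenvalues in $(\delta,1-\delta)$, and with at least $r-(k+1)=(k+1)/\delta$ eigenvalues equal to $\delta$ or $1-\delta$. Suppose $\Delta(X')>0$. The observation, applied to $X'$, shows that its totals satisfy $h^++t^+\le k+1\le h^-+t^-$. Then $2\Delta(X')=h^++t^+-h^--t^-\le0$, a contradiction.
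\end{proofof}

\begin{proofof}{Lemma~\ref{lem:stuck}}
(a) Since $\Delta(X)>0$, we have $h^-+t^-<h^++t^+\le r$. Hence
\[
d-\|X\|_F^2=\sum_jx_j(1-x_j)\le\sum_jz_j\le2r.
\]
The matrix $X-E-N$ commutes with $V$. On the range of $V$ it has at most $r$ eigenvalues, all in $[-1,1]$. Its other eigenvalues have absolute values $z_j$ for the small indices $j$, and these sum to at most $r$. Both norm inequalities follow.

(b) Let $e=\rank(E)$. There are $d-e$ large head indices, so the number of large tail indices is $q=\rank(V)-(d-e)$. The range of $P$ meets the kernel of $E$ in dimension at least $d-e$. Write $P=P_1+P_2$, where $P_1$ is a projection of rank $d-e$ with $EP_1=0$, and $P_2$ is a projection of rank $e$. The range of $V$ meets the kernel of $P_1$ in dimension at least $q$. So there is a projection $N\preceq V$ of rank $q$ with $NP_1=0$. As $E+N\preceq I$,
\[
\ip{E+N}{P}=\ip{E+N}{P_2}\le e.
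\]
On the other hand, $\ip{E}{X}=e-h^-$. The $q$ smallest eigenvalues of $X$ on the range of $V$ are those of the large tail indices, so Fact~\ref{fact:fan} gives $\ip{N}{X}\ge t^+$. Therefore $\ip{E+N}{X-P}\ge t^+-h^-=\Delta(X)>\eta/2$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:extra}}
We have $X\preceq\Pi+\sum_{j>d}x_ju_ju_j^T$ and $B_i\succeq0$, so
\[
\ip{B_i}{X}\le\ip{B_i}{\Pi}+\mu_i\,\ex(X)\le\ip{B_i}{\Pi}+\frac{\mu_i}{2k^2}.
\]
Let $w_i\in\ker\Pi$ be a unit eigenvector of $(I-\Pi)B_i(I-\Pi)$ with eigenvalue $\mu_i$. Try all signs $\varepsilon\in\{\pm1\}^k$, and keep the longest of the vectors $y=\sum_i\varepsilon_iw_i$. Flipping one sign does not lengthen $y$. So $\|y-2\varepsilon_iw_i\|^2\le\|y\|^2$, which says that $\varepsilon_iw_i^Ty\ge1$. In particular $y\ne0$. Since $\|y\|\le k$, the unit vector $v=y/\|y\|\in\ker\Pi$ satisfies
\[
v^TB_iv\ge\mu_i(w_i^Tv)^2\ge\frac{\mu_i}{k^2}\qquad\text{for all }i.
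\]
The projection $P=\Pi+vv^T$ has the required properties.
\end{proofof}

\end{document}
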